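# The Price of a Wrong Tail: Gittins, Randomized Ranks, and Lower Bounds for SOAP Scheduling in the M/G/1

Claude

*Autonomous unpublished manuscript*

Suppose an M/G/1 scheduler has a model $G$ of the job size distribution whose tail is correct within a factor of $e^{\pm\varepsilon}$. Ramakrishna, Harlev, and Scully showed that the Gittins policy built from $G$ has mean response time at most $e^{4\varepsilon}$ times the nonclairvoyant optimum. We study how far this can be improved by *SOAP* policies, which are static age-based priority rules, with ties broken by arrival order.

We first show that the worst-case ratio of Gittins is exactly $(1+2\varepsilon)e^{2\varepsilon}$. No deterministic SOAP policy with a real-valued, upper semicontinuous rank function has a better guarantee.

Our main result is that giving each job its own random rank function removes the exponential. We construct a policy from $G$ and $\varepsilon$, called *staggered Gittins*, whose ratio is at most $4+4\varepsilon$ at every load and for every finite-mean distribution. For finite-variance distributions, its ratio in the heavy-traffic limit is at most $1+4\varepsilon$. No randomized SOAP policy can guarantee less than $1+4\varepsilon$, so the heavy-traffic constant is exact. The gain has a price: a randomized SOAP construction that is optimal whenever the model is correct has no better worst-case guarantee than Gittins.

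**Additional Key Words and Phrases:** M/G/1 queue; Gittins index; robust scheduling; randomized policies; lower bounds

## 1 Introduction

When job sizes are unknown, the Gittins policy minimizes mean response time in the M/G/1, provided it is given the true job size distribution. Ramakrishna, Harlev, and Scully [8] discovered that it needs much less: if the tail of its input is correct within a factor of $e^{\pm\varepsilon}$, then Gittins is within a factor of $e^{4\varepsilon}$ of optimal [8, Theorem 3.1]. This theorem underlies their analysis of scheduling from samples. It comes with no lower bound, either for Gittins or for other policies.

We find that the exponential is real for Gittins, but that randomization avoids it. This section covers:

- (Section 1.1) The design problem and our answers.
- (Section 1.2) Why large errors matter, and what is already known.
- (Section 1.3) Why existing methods give exponential bounds.
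- (Section 1.4) Our contributions and the idea behind them.

### 1.1 Scheduling from an approximate tail

We keep the one-shot viewpoint of [8]. A designer sees a model $G$, an error bound $\varepsilon>0$, and the arrival rate, and commits to a SOAP policy $\pi$. The true distribution $F$ can then be any distribution whose tail is within $e^{\pm\varepsilon}$ of the tail of $G$. Writing $\gamma(F)$ for the Gittins policy of $F$ and $T$ for response time, the designer pays

$$\operatorname{ratio}_F(\pi)=\frac{\mathbb E_\pi[T]}{\mathbb E_{\gamma(F)}[T]}.$$

Some restriction on $\pi$ is needed, since an unrestricted policy could learn $F$ while running. Our *randomized* SOAP policies still learn nothing. Each job draws a random label on arrival, and its priority is a fixed function of its label and age.

| Policy | Worst-case ratio | $e^\varepsilon=2$ | $e^\varepsilon=10$ |
|---|---|---|---|
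| Gittins, previous bound [8] | $\le e^{4\varepsilon}$ | 16 | 10,000 |
| Gittins, and best deterministic SOAP | $=(1+2\varepsilon)e^{2\varepsilon}$ | 9.55 | 561 |
| Staggered Gittins, all loads | $\le 4+4\varepsilon$ | 6.77 | 13.2 |
| Best randomized SOAP, heavy traffic, finite variance | $=1+4\varepsilon$ | 3.77 | 10.2 |

### 1.2 Why study large tail errors?

Tails are often known only coarsely. Suppose one knows only the sequence of 90th, 99th, 99.9th, … percentiles. This determines the tail within a factor of $\sqrt{10}$ in each direction. The guarantee of [8] is then 100. Ours is about 8.6 at all loads, and about 5.6 in heavy traffic if the variance is finite.

To our knowledge, $e^{4\varepsilon}$ is the best previous load-independent guarantee for this problem. The closest other work is the following.

- Moseley et al. [7] study a batch of jobs without arrivals, with errors of a factor $\alpha$ in both sizes and probabilities. They show that Gittins can fail in that model, and that lengthening its service intervals gives ratio $\alpha^6$.
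- Gast et al. [4] prove asymptotic optimality of a sample-based Gittins policy for a class of smooth bounded distributions.
- Scully et al. [12] and Ayalon and Cohen [1] study errors in estimates of individual job sizes.
- The randomized multilevel feedback policy (RMLF) [3, 5] needs no model, but its known queueing guarantee is a factor of order $\log\frac1{1-\rho}$ over the clairvoyant optimum at load $\rho$ [2].

### 1.3 Obstacles to a subexponential bound

Informally, in heavy traffic a deterministic SOAP policy parks nearly all waiting jobs at the age where its priority is worst. If $F$ has an unexpected atom just after that age, then nearly all of those jobs were stopped just short of completion. Moving the parking age does not help, because the atom can move too.

The proof in [8] uses the WINE identity to bound the effect of the error *at each age separately*. That approach cannot show a benefit from randomization, because some job may always be parked just before an atom. We need a guarantee that holds on average over the random labels, and a way to carry that average through the queueing dynamics at every load.

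### 1.4 Contributions and key idea: staggered thresholds

Staggered Gittins computes a pessimistic version of the Gittins rank. It then lets each job run past each demotion age by a random amount. The overshoot has an exponentially *increasing* density, so moving an atom within the overshoot window cannot strand a disproportionate number of jobs (Lemma 4.4).

Our contributions are:

- A sharp form of WINE for a misspecified distribution, which gives the ratio $(1+2\varepsilon)e^{2\varepsilon}$ for Gittins (Section 3).
- Staggered Gittins and its analysis at all loads (Section 4).
- Lower bounds for deterministic and randomized SOAP policies (Section 5).

Several ingredients have precedents. Exponentially distributed thresholds appear in RMLF [3, 5] and in randomized ski rental [6]. Making the rank nondecreasing follows [11, 14]. Passing from a one-item stopping inequality to a system guarantee is in the spirit of local hedging [10]. The first age of worst rank also plays a central role in [15].

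## 2 Preliminaries

Jobs arrive at Poisson rate $\lambda$ and have i.i.d. positive sizes $S\sim F$, with load $\rho=\lambda\mathbb E[S]<1$. Preemption is free and policies are nonclairvoyant. In steady state, $N$ is the number of jobs, $A_1,\dots,A_N$ are their ages (attained service), $N(I)$ counts those with age in $I$, and $W$ is the total remaining work. We write $\mathbb E^F_\pi$ when the true distribution needs emphasis. By Little's law, ratios of $\mathbb E[T]$ equal ratios of $\mathbb E[N]$.

### 2.1 SOAP policies

A *deterministic SOAP policy* has a real-valued, upper semicontinuous rank function $r_\pi(a)$ on the attainable ages. It serves the job of least rank.

In a *randomized SOAP policy*, each job has an i.i.d. label $\omega$, independent of its size, and has rank $r_\pi(\omega,a)$. Ranks lie in $\mathbb R$ or in lexicographically ordered $\mathbb R^2$, and each $r_\pi(\omega,\cdot)$ attains a maximum on every compact interval of attainable ages. Deterministic policies are a special case.

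Ties are broken first-come first-served, and increasing ranks may lead to processor sharing, as in [13].

**Proposition 2.1 (SOAP formula [13, Theorem 5.5]).** *Consider a job with label $\omega$ and size $x$, and let $w_a$ be its worst rank over the ages $[a,x)$. Let $R[s,t]$ be the maximum over $[s,t]$ of the rank function with a fresh label. Define*

$$\rho^{\rm new}(a,x)=\lambda\int_0^\infty \overline F(t)\,\mathbb P[R[0,t]<w_a]\,dt,\qquad \rho^{\rm old}(x)=\lambda\int_0^\infty \overline F(t)\,\mathbb P[R[0,t]\le w_0]\,dt,$$

$$M^{\rm old}(x)=\lambda\int_0^\infty\overline F(t)\int_0^t\mathbb P[R[s,t]\le w_0]\,ds\,dt,$$

*reading $\le$ as $<$ if $w_0$ is not attained. The job's mean response time is*

$$T(\omega,x)=\frac{M^{\rm old}(x)}{(1-\rho^{\rm old}(x))(1-\rho^{\rm new}(0,x))}+\int_0^x\frac{da}{1-\rho^{\rm new}(a,x)}.$$

### 2.2 True and model distributions

**Definition 2.2.** Write $\overline F=1-F$. Distributions $F$ and $G$ are *$\varepsilon$-close* if $e^{-\varepsilon}\overline G(t)\le\overline F(t)\le e^{\varepsilon}\overline G(t)$ for all $t\ge0$.

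This is the multiplicative closeness of [8]. We use the conventions $\min\emptyset=\inf\emptyset=\infty$ and $\overline F(\infty)=0$.

### 2.3 The Gittins policy and WINE

The Gittins policy $\gamma(G)$ has rank

$$r_{\gamma(G)}(a)=\inf_{t>a}\frac{\int_a^t\overline G(s)\,ds}{\overline G(a)-\overline G(t)},$$

with rank $\infty$ where $\overline G(a)=0$. This rank is upper semicontinuous, and it is finite where $\overline G>0$ (Appendix A.1). The policy $\gamma(F)$ is optimal among nonclairvoyant policies [9, Theorem 16.1].

Let $b_G(a,r)=\inf\{b\ge a:r_{\gamma(G)}(b)\ge r\}$, and define

$$\varphi_{F,G}(a)=\int_0^\infty\int_a^{b_G(a,r)}\frac{\overline F(t)}{\overline F(a)}\,dt\,\frac{dr}{r^2}.$$

Let $W(r)$ be the total service that the jobs present need before each completes or reaches $\gamma(F)$-rank at least $r$.

**Proposition 2.3 (WINE [9], as stated in [8, Propositions 3.4 and 3.6, Corollary 3.11]).** *Let $G$ have finite mean.*

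(a) *If $\overline G(a)>0$, then $\varphi_{G,G}(a)=1$.*

(b) *Every policy satisfies $\mathbb E_\pi[N]=\int_0^\infty\mathbb E_\pi[W(r)]\,dr/r^2$.*

(c) *Under true distribution $F$, the policy $\gamma(G)$ minimizes $\mathbb E_\pi\big[\sum_i\varphi_{F,G}(A_i)\big]$.*

**Proposition 2.4 ([16]; see also [14]).** *Every policy satisfies $\mathbb E_\pi[N]\ge\log\frac1{1-\rho}$.*

## 3 The exact robustness of Gittins

In this section we prove the following bound. Theorem 5.1 shows that it is tight for every $\varepsilon>0$.

**Theorem 3.1.** *If $F$ and $G$ are $\varepsilon$-close, then at every load,*

$$\operatorname{ratio}_F(\gamma(G))\le(1+2\varepsilon)e^{2\varepsilon}.$$

The proof reads Proposition 2.3(a) as defining a probability distribution over future ages.

**Lemma 3.2.** *Suppose $G$ has finite mean and $\overline F(a),\overline G(a)>0$. There is a random age $\xi\ge a$ such that $Y=\overline G(\xi)/\overline G(a)$ satisfies $\mathbb P[Y\le y]\le y$ for all $y\in(0,1)$, and*

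$$\varphi_{F,G}(a)=\mathbb E\left[\frac{\overline F(\xi)/\overline F(a)}{Y}\right].$$

*Proof.* Give $\xi$ the density

$$t\mapsto\frac{\overline G(t)}{\overline G(a)}\int_0^\infty\mathbb 1\{a\le t<b_G(a,r)\}\,\frac{dr}{r^2}.$$

It integrates to $\varphi_{G,G}(a)=1$, and Tonelli's theorem gives the formula for $\varphi_{F,G}(a)$.

For $t\ge a$ we have $b_G(a,r)\le b_G(t,r)$. Proposition 2.3(a) at age $t$ therefore gives $\mathbb P[\xi\ge t]\le\overline G(t)/\overline G(a)$, and this is trivial if $\overline G(t)=0$. By right-continuity, $\{t:\overline G(t)\le y\overline G(a)\}$ is a closed half-line. Applying the bound at its endpoint gives $\mathbb P[Y\le y]\le y$. □

*Proof of Theorem 3.1.* The quantity inside the expectation lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. It is also at most $1/Y$, because $\overline F$ is nonincreasing. Hence

$$e^{-2\varepsilon}\le\varphi_{F,G}(a)\le\int_0^1\min\{e^{2\varepsilon},1/y\}\,dy=1+2\varepsilon.$$

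Proposition 2.3(c) now gives $e^{-2\varepsilon}\mathbb E_{\gamma(G)}[N]\le(1+2\varepsilon)\mathbb E_{\gamma(F)}[N]$. □

*Remark 3.3.* Lemma 3.2 also contains the other WINE variant of [8]. If $G$ is empirical with $m$ samples above $a$, then $Y\in\{1/m,2/m,\dots,1\}$. So $\varphi_{F,G}(a)\le\mathbb E[1/Y]\le\sum_{j\le m}1/j$ for any $F$, which recovers [8, Theorem 5.3].

## 4 Staggered Gittins

In this section we construct a randomized SOAP policy $\sigma=\sigma_\varepsilon(G)$, which does not depend on $\lambda$, and prove our main upper bound.

**Theorem 4.1.** *Let $\varepsilon>0$. If $F$ and $G$ are $\varepsilon$-close, then at every load,*

$$\mathbb E_\sigma[N]\le(1+4\varepsilon)\,\mathbb E_{\gamma(F)}[N]+3\log\frac1{1-\rho}.$$

*Consequently $\operatorname{ratio}_F(\sigma)\le4+4\varepsilon$. If $F$ is fixed and has finite variance, then $\limsup_{\rho\to1}\operatorname{ratio}_F(\sigma)\le1+4\varepsilon$.*

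The proof has three steps:

1. We compare one job's random threshold with its true Gittins threshold (Lemma 4.4).
2. We turn this comparison into a bound on $\mathbb E_\sigma[N]$ that has the form of a WINE integral (Lemma 4.5).
3. We bound the difference between that integral and the one for true Gittins (Lemma 4.6).

Throughout, $\Lambda=4\varepsilon$ and $D=1+\Lambda$.

### 4.1 The policy

For $\overline G(a)>0$ and $t\ge a$, let $g_a(t)=\min\{1,e^{2\varepsilon}\overline G(t)/\overline G(a)\}$. Closeness gives

$$e^{-\Lambda}g_a(t)\le\overline F(t)/\overline F(a)\le g_a(t).\tag{4.1}$$

Define the *pessimistic rank*

$$r^+(a)=\inf_{t>a}\frac{\int_a^tg_a(s)\,ds}{1-g_a(t)},$$

with $r^+(a)=\infty$ where $\overline G(a)=0$. By (4.1), $r^+\ge r_{\gamma(F)}$. When $\overline G(a)>0$,

$$r^+(a)\ge R\iff\int_a^tg_a(s)\,ds+Rg_a(t)\ge R\quad\text{for all }t>a.\tag{4.2}$$

**Definition 4.2.** Each job independently draws $X=(\Lambda-E)^+$, where $E\sim\mathrm{Exp}(1)$, and $U\sim\mathrm{Unif}(0,1)$. For $r>0$, let

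$$a_r=\min\{a:r^+(a)\ge Dr\},\qquad\theta_r=a_r+rX.$$

*Staggered Gittins* gives the job, at age $t$, the rank $\big(\sup\{r>0:\theta_r\le t\},\,U\big)$, where $\sup\emptyset=0$.

Thus a job's rank never decreases, and its first component reaches $r$ at age $\theta_r$. The label $U$ only breaks ties. The following routine facts are proved in Appendix A.1.

**Lemma 4.3.** *The sets $\{a:r^+(a)\ge R\}$ are closed. The function $r\mapsto a_r$ is nondecreasing and left-continuous, and it vanishes for small $r$. If $\overline G(t)>0$, then $a_r>t$ for large $r$.*

### 4.2 A single-job inequality

Define

$$\rho_r=\lambda\mathbb E[S\wedge\theta_r],\qquad M_r=\tfrac\lambda2\mathbb E[(S\wedge\theta_r)^2],\qquad B_r=\frac1{1-\rho_r},$$

$$p_r=\lambda\mathbb P[S>\theta_r],\qquad J_r=\lambda\mathbb E[\theta_r;\,S>\theta_r].$$

Let $z_r=b_F(0,Dr)$ be the first age whose true Gittins rank is at least $Dr$. Then $z_r\ge a_r$. Define $\rho_r^*,M_r^*,B_r^*$ as above with $z_r$ in place of $\theta_r$.

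Under any policy, $W(Dr)$ includes all remaining work at ages below $z_r$. That work is at least the workload of an M/G/1 with sizes $S\wedge z_r$, whose mean is $M_r^*B_r^*$. So Proposition 2.3(b) gives

$$\int_0^\infty M_r^*B_r^*\,\frac{dr}{r^2}\le D\,\mathbb E_{\gamma(F)}[N].\tag{4.3}$$

The right side is finite, by comparison with processor sharing. Also $M_r\le2M_r^*+\lambda\mathbb E[(S\wedge\Lambda r)^2]$ and $\int_0^\infty(S\wedge\Lambda r)^2\,dr/r^2=2\Lambda S$. Therefore

$$\int_0^\infty(M_r+M_r^*)\,\frac{dr}{r^2}<\infty.\tag{4.4}$$

By monotonicity, $M_r$ and $M_r^*$ are finite for every $r$.

**Lemma 4.4.** *For every $r>0$,*

$$p_r\le\int_r^\infty(\rho_u^*-\rho_r)\frac{du}{u^2}\qquad\text{and}\qquad J_r\le\int_r^\infty(M_u^*-M_r)\frac{du}{u^2}.$$

*Proof.* Write $a=a_r$, $z=z_r$, and $b=a+\Lambda r$. If $\overline F(a)=0$, then both sides of both inequalities vanish, so assume $\overline F(a)>0$. For $v\in[0,\Lambda]$, let

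$$f(v)=\lambda\overline F(a+rv),\qquad H(v)=\mathbb P[X\le v]=e^{v-\Lambda},$$

and set $c=re^{-\Lambda}f(0)$. The variable $X$ has mass $e^{-\Lambda}$ at zero and density $H$ on $(0,\Lambda)$. Its density and its tail $1-H$ thus sum to one on that interval. This gives the identities

$$\rho_r+rp_r=\lambda\int_0^b\overline F(t)\,dt+c,\qquad M_r+rJ_r=\lambda\int_0^bt\overline F(t)\,dt+ac.\tag{4.5}$$

Since $r^+(a)\ge Dr$ and $g_a\le1$, (4.2) gives $g_a(a+rv)\ge1-v/D$. Also $(1+v)(1-v/D)=1+v(\Lambda-v)/D\ge1$. With (4.1), we obtain

$$(1+v)f(v)\ge e^{-\Lambda}f(0)\qquad\text{for }0\le v\le\Lambda.\tag{4.6}$$

We claim that

$$\rho_r+rp_r\le\rho_r^*+Dr\lambda\overline F(z).\tag{4.7}$$

By (4.5), it suffices to show $c\le\lambda\int_b^z\overline F+Dr\lambda\overline F(z)$, where the integral is signed. There are two cases.

- If $z=a+rv<b$, the right side is at least $r(D-(\Lambda-v))f(v)=r(1+v)f(v)$. This is at least $c$ by (4.6).
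- If $z\ge b$, then by (4.1) and (4.2), the right side is at least
$$e^{-\Lambda}f(0)\Big(\int_b^zg_a+Dr\,g_a(z)\Big)\ge e^{-\Lambda}f(0)(Dr-\Lambda r)=c.$$
The case $z=\infty$ follows by taking a limit.

Next, suppose $\overline F(z)>0$. Then $b_F(z,Du)$ equals $z$ for $u\le r$ and equals $z_u$ for $u>r$. So Proposition 2.3(a) at age $z$ says

$$D\lambda\overline F(z)=\int_r^\infty(\rho_u^*-\rho_r^*)\frac{du}{u^2}.$$

This also holds if $\overline F(z)=0$. Substituting it into (4.7) proves the first inequality.

For the second, $\int_b^{z_u}(t-b)\overline F(t)\,dt\ge0$ implies

$$M_u^*\ge\lambda\int_0^bt\overline F(t)\,dt+b\Big(\rho_u^*-\lambda\int_0^b\overline F(t)\,dt\Big).$$

Average this over $u>r$ with the probability density $r/u^2$. By the first inequality and (4.5), the average of the parenthesis is at least $c$. Since $b\ge a$, the average of $M_u^*$ is at least $M_r+rJ_r$. □

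### 4.3 From one job to the queue

Let $\Delta_r=\rho_r^*-\rho_r$.

**Lemma 4.5.**

$$\mathbb E_\sigma[N]\le\log\frac1{1-\rho}+\int_0^\infty\big(\Delta_rM_rB_r^2+M_r^*B_r\big)\frac{dr}{r^2}.$$

*Proof.* **Step 1: index priority levels by load.** By Lemma 4.3, $\rho_r$ is nondecreasing and left-continuous, with limits $0$ and $\rho$. For $y\in(0,\rho)$, let $r(y)=\max\{r:\rho_r\le y\}$. Choose $q\in[0,1]$ such that $y=(1-q)\rho_{r(y)}+q\rho_{r(y)+}$, where $+$ denotes a right limit. Define

$$\Theta_y=\begin{cases}\theta_{r(y)+}&\text{if }U\le q,\\ \theta_{r(y)}&\text{otherwise,}\end{cases}$$

and set $\Theta_0=0$ and $\Theta_\rho=\infty$. Then $\Theta_y$ is nondecreasing in $y$, and $\lambda\mathbb E[S\wedge\Theta_y]=y$. Up to an endpoint, the ages below $\Theta_y$ are those of rank at most $(r(y),q)$. They therefore have preemptive priority over all other ages.

Define $M(y),p(y),J(y)$ using $\Theta_y$ in place of $\theta_r$. Let $B(y)=1/(1-y)$ and $\Psi(y)=M(y)B(y)^2$. The family $S\wedge\Theta_y$ is monotone and has continuous mean, so $M$ and $\Psi$ are continuous, possibly with value $\infty$ at $y=\rho$. Also $M(\rho_r)=M_r$, since $S\wedge\Theta_{\rho_r}\ge S\wedge\theta_r$ and the two have equal means.

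Lemma 4.4 is preserved under right limits and mixtures. Hence

$$p(y)\le\int_{r(y)}^\infty(\rho_u^*-y)\frac{du}{u^2},\qquad J(y)\le\int_{r(y)}^\infty(M_u^*-M(y))\frac{du}{u^2}.\tag{4.8}$$

**Step 2: follow a tagged job.** The work at ages below the thresholds $\Theta_y$ evolves as an M/G/1 workload with load $y$ and mean $M(y)B(y)$. A tagged job with $S\le\Theta_y$ leaves by the time this work is exhausted. Given its size and labels, its mean response time is therefore at most $\Psi(y)+SB(y)$.

By continuity, this bound holds at $y=Y:=\inf\{y:S\le\Theta_y\}$. The event $Y>y$ implies $S>\Theta_y$, and $\lambda\mathbb E[S;\,S>\Theta_y]=\rho-y+J(y)$. Little's law gives

$$\begin{aligned}\mathbb E_\sigma[N]&\le\int_0^\rho p\,d\Psi+\rho+\int_0^\rho(\rho-y+J(y))\,dB(y)\\&=\log\frac1{1-\rho}+\int_0^\rho p\,d\Psi+\int_0^\rho J\,dB.\end{aligned}$$

**Step 3: integrate.** Insert (4.8) and exchange the order of integration. This is justified by (4.4) and $B\le1/(1-\rho)$. Since $r(y)<u$ exactly when $y<\rho_u$, the last two integrals sum to at most

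$$\int_0^\infty\int_0^{\rho_u}\Big[(\rho_u^*-y)\,d\Psi(y)+(M_u^*-M(y))\,dB(y)\Big]\frac{du}{u^2}.$$

We have $M\,dB=\Psi\,dy$, so $y\,d\Psi+M\,dB=d(y\Psi)$. The inner integral is thus exactly $\Delta_uM_uB_u^2+M_u^*(B_u-1)$, which proves the lemma. □

### 4.4 Bounding the response time of staggered Gittins

Because $B_r^*-B_r=\Delta_rB_rB_r^*$, the integrand of Lemma 4.5 satisfies

$$\Delta_rM_rB_r^2+M_r^*B_r=M_r^*B_r^*+\Gamma_r,\qquad\text{where }\Gamma_r=\Delta_rB_r(M_rB_r-M_r^*B_r^*).$$

If $\theta_r$ were deterministic, we would have $\Gamma_r\le0$. A random threshold can have a smaller load than $z_r$ and yet a larger second moment. The next lemma, proved in Appendix A.2, bounds this effect uniformly in $\varepsilon$.

**Lemma 4.6.** *Let $Q_r=\lambda\mathbb E[X\overline F(\theta_r)]$. Then $\Gamma_r\le2r^2B_rQ_r$.*

*Proof of Theorem 4.1.* Since $a_r$ is nondecreasing, $\theta_{r+h}\ge\theta_r+hX$. So $d\rho_r/dr\ge Q_r$ wherever the derivative exists, which is almost everywhere. The integral of a monotone function's derivative is at most its total increase, so

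$$\int_0^\infty\Gamma_r\frac{dr}{r^2}\le2\int_0^\infty\frac{d\rho_r/dr}{1-\rho_r}\,dr\le2\log\frac1{1-\rho}.$$

Lemma 4.5 and (4.3) now give the main inequality. Proposition 2.4 gives the ratio $4+4\varepsilon$. For finite variance, $\mathbb E_{\gamma(F)}[N]/\log\frac1{1-\rho}\to\infty$ as $\rho\to1$ (Appendix A.3), which gives the last claim. □

## 5 Lower bounds

In this section we prove two lower bounds. Both use bounded distributions, and both hold even when the model has the correct mean. The policy may depend on $G$, $\varepsilon$, and $\lambda$, so it also knows the true load.

**Theorem 5.1.** *For all $\varepsilon,\beta>0$, there are a bounded distribution $G$ and constants $\tau>0$ and $\rho_0<1$ with the following property. Let $\rho\in(\rho_0,1)$, and let $\pi$ be either*

(a) *a deterministic SOAP policy, or*

(b) *a randomized SOAP policy with $\operatorname{ratio}_G(\pi)\le1+\tau$.*

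*Then some $F$ that is $\varepsilon$-close to $G$ and has the same mean satisfies $\operatorname{ratio}_F(\pi)\ge(1+2\varepsilon)e^{2\varepsilon}-\beta$.*

**Theorem 5.2.** *For all $\varepsilon,\beta>0$, there are a bounded distribution $G$, distributions $F_1,\dots,F_k$ that are $\varepsilon$-close to $G$ and have the same mean, and $\rho_0<1$ with the following property. For every $\rho\in(\rho_0,1)$ and every randomized SOAP policy $\pi$,*

$$\max_i\operatorname{ratio}_{F_i}(\pi)\ge1+4\varepsilon-\beta.$$

The family in Theorem 5.2 is finite and does not depend on $\rho$. So however the policy varies with the load, one fixed $F_i$ attains the bound along a sequence $\rho\to1$. This matches the heavy-traffic claim of Theorem 4.1.

Both proofs use work conservation. Let $m_F(a)=\mathbb E[S-a\mid S>a]$. For every SOAP policy,

$$\mathbb E^F_\pi\Big[\sum_{i=1}^Nm_F(A_i)\Big]=\mathbb E^F[W]=\frac{\lambda\mathbb E[S^2]}{2(1-\rho)}.\tag{5.1}$$

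We make $m_F$ small where $\pi$ keeps its jobs, and large at some other age.

### 5.1 Block distributions

Fix $\eta\in(0,1/4)$ and nonincreasing continuous *shapes* $h_j:[0,\ell_j)\to[e^{-2\varepsilon},1]$ for $j=1,\dots,k$, with $\ell_j\ge1$. Let $t_1=\eta$, $t_{j+1}=t_j+\ell_j$, $I_j=[t_j,t_{j+1})$, and $L=t_{k+1}$. For small $\delta>0$, define

$$\overline G(t)=\begin{cases}1&t<\eta/2,\\1/2&\eta/2\le t<\eta,\\\delta^jh_j(t-t_j)&t\in I_j,\\0&t\ge L.\end{cases}$$

A *variant* $F$ of $G$ replaces each $h_j$ by a nonincreasing right-continuous $f_j$ with $f_j/h_j\in[e^{-\varepsilon},e^\varepsilon]$. It also replaces $1/2$ by the constant that keeps the mean unchanged.

Uniformly over variants, that constant is $1/2+O(\delta)$, and later blocks contribute $O(\delta)$ to $m_F$ at any age. We can therefore fix $\delta$ so small that every variant is a distribution $\varepsilon$-close to $G$ and satisfies

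$$m_F\le2\eta\text{ on }[0,\eta),\qquad0\le m_F(t_j+v)-\frac{\int_v^{\ell_j}f_j}{f_j(v)}\le\eta\quad\text{for }0\le v<\ell_j.\tag{5.2}$$

Below we assume $\rho\ge1/2$, and $O(1)$ denotes a bound depending only on $\varepsilon$ and the construction of $G$. Since all variants have the same mean, $\mathbb E^F[W]\to\infty$ uniformly over variants as $\rho\to1$.

**Lemma 5.3.** *Let $F$ be a variant, $\theta\le L-\eta$, and $\theta\le L'\le L$. Suppose a deterministic SOAP policy has $r_\pi(a)<r_\pi(\theta)$ for $a<\theta$, and $r_\pi(a)\le r_\pi(\theta)$ for $\theta<a<L'$. Then*

$$\mathbb E_\pi\big[N([0,L')\setminus\{\theta\})\big]=O(1).$$

*Proof.* A job of size $x<\theta$ has worst rank strictly below $r_\pi(\theta)$, by upper semicontinuity. For such a job, all loads in Proposition 2.1 are at most

$$\lambda\mathbb E[S\wedge\theta]\le1-\lambda\eta\delta^ke^{-3\varepsilon},$$

and $M^{\rm old}\le\lambda L^2/2$. Its mean response time is thus $O(1)$. By Little's law, $\mathbb E_\pi[N([0,\theta))]=O(1)$.

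Jobs of equal age have equal rank, so a later arrival never overtakes an earlier one in age. A later arrival also cannot leave age $\theta$ while an earlier one has age in $[\theta,L')$, because the earlier one has priority. So at most one job has age in $(\theta,L')$. □

Apply Lemma 5.3 to the rank function $\mathbb 1\{a=\theta\}$ with $L'=L$. By (5.1) and the optimality of Gittins,

$$\mathbb E^F_{\gamma(F)}[N]\le\frac{\mathbb E^F[W]}{m_F(\theta)}+O(1)\qquad\text{for all }\theta\le L-\eta.\tag{5.3}$$

The next lemma says that a change of variant moves a SOAP policy's jobs only by a bounded factor. The factor is large, but it does not depend on the load, the policy, or the number of blocks.

**Lemma 5.4.** *Let $\kappa=e^{16\varepsilon}$. For all variants $F,F'$, every randomized SOAP policy $\pi$, and every $I=[x_1,x_2)\subseteq[0,L)$,*

$$\mathbb E^F_\pi[N(I)]\le\kappa\,\mathbb E^{F'}_\pi[N(I)].$$

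*Proof.* The two tails agree within the factor $c=e^{2\varepsilon}$. Fix the tagged label $\omega$. Call a nonnegative nondecreasing function of $x$ *$c$-stable* if replacing $F$ by $F'$ changes its values and its increments by at most a factor of $c$. The product of a $c_1$-stable function and a $c_2$-stable function is $c_1c_2$-stable.

Each of $M^{\rm old}$, $\rho^{\rm old}$, and $\rho^{\rm new}(a,\cdot)$ has the form $\lambda\int\overline F(t)K_x(t)\,dt$. Here $K_x\ge0$ is nondecreasing in $x$ and depends only on the policy. So each is $c$-stable.

For the two loads, $K_x\le1$. One minus such a load equals $1-\rho+\lambda\int\overline F(1-K_x)$, and $\rho$ is the same for $F$ and $F'$. So this quantity changes by at most a factor of $c$. The identity

$$\frac1{1-y'}-\frac1{1-y}=\frac{y'-y}{(1-y)(1-y')}$$

then shows that $1/(1-\rho^{\rm old})$ and $1/(1-\rho^{\rm new}(a,\cdot))$ are $c^3$-stable.

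Thus the first term of $T(\omega,\cdot)$ is $c^7$-stable. An increment of the second term is an integral of values and increments of $c^3$-stable functions, so that term is $c^3$-stable.

Finally, $T(\omega,x)$ is also the mean time a larger job takes to reach age $x$. Little's law gives

$$\mathbb E^F_\pi[N(I)]=\lambda\,\mathbb E_\omega\int_I\overline F(x)\,T(\omega,dx).$$

This changes by at most a factor of $c^8=\kappa$. □

### 5.2 Deterministic policies and policies that trust the model

*Proof of Theorem 5.1.* Use three blocks:

$$h_1=1\text{ on }[0,1+3\eta),\qquad h_2(v)=h_3(v)=e^{-\min\{v,2\varepsilon\}}\text{ on }[0,1+2\varepsilon).$$

The ratio $\int_v^{\ell_j}h_j\,/\,h_j(v)$ is at most $1+3\eta$ for $j=1$, and at most $1$ for $j=2,3$.

For $\theta\le L-\eta$, define a variant $F_\theta$ as follows.

- If $\theta\in I_j$, use $e^\varepsilon h_j$ at ages in $I_j$ below $\theta+\eta$, and $e^{-\varepsilon}h_j$ on the rest of $I_j$.
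- Choose $i\in\{2,3\}$ with $\theta\notin I_i$, and let $f_i$ be the constant $e^{-\varepsilon}$.
- Leave the other shapes unchanged.

Let $\mu=e^{-2\varepsilon}+5\eta$. By (5.2), $m_{F_\theta}(\theta)\le\mu$. If $\theta\in I_j$, the same bound holds throughout $[\theta,\theta+\eta)\cap I_j$. Also $m_{F_\theta}(t_i)\ge1+2\varepsilon$, so for $F=F_\theta$, (5.3) gives

$$\mathbb E^F_{\gamma(F)}[N]\le\frac{\mathbb E^F[W]}{1+2\varepsilon}+O(1).$$

It suffices to find $\theta$ such that $F=F_\theta$ satisfies

$$\mu\,\mathbb E^F_\pi[N]\ge(1-\eta)\mathbb E^F[W]-O(1).\tag{5.4}$$

The theorem then follows by taking $\eta$ small and then $\rho_0$ close to $1$.

**(a)** Let $\theta$ be the first maximizer of $r_\pi$ on $[0,L-\eta]$. Jobs of age $\theta$, and jobs of age at least $L-\eta$, have $m_F\le\mu$. By Lemma 5.3, the mean number of other jobs is $O(1)$, and each has $m_F\le L$. So (5.1) gives (5.4).

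**(b)** Let $\theta=t_1$, $Z=[0,L)\setminus[t_1,t_1+\eta)$, and $m^*=m_G(t_1)\ge1+3\eta$. On $I_1$, the function $m_G$ decreases at unit rate. Off $I_1$, it is at most $1+\eta$. So $m_G\le m^*-\eta$ on $Z$.

Apply (5.1) and (5.3) to $G$, which is a variant of itself. For $\tau\le1$,

$$\eta\,\mathbb E^G_\pi[N(Z)]\le m^*\mathbb E^G_\pi[N]-\mathbb E^G[W]\le\tau\,\mathbb E^G[W]+O(1).$$

Now let $F=F_\theta$. By (5.1), Lemma 5.4, and $\mathbb E^G[W]\le e^\varepsilon\mathbb E^F[W]$,

$$\mathbb E^F[W]\le\mu\,\mathbb E^F_\pi[N]+L\,\mathbb E^F_\pi[N(Z)]\le\mu\,\mathbb E^F_\pi[N]+\frac{L\kappa e^\varepsilon\tau}{\eta}\mathbb E^F[W]+O(1).$$

Taking $\tau=\eta^2/(L\kappa e^\varepsilon)$ gives (5.4). □

### 5.3 All randomized policies

*Proof of Theorem 5.2.* Use $k$ blocks, each with shape $e^{-\min\{v,\Lambda\}/2}$ on $[0,D)$. Let $F_0$ be the variant with

$$f_j(v)=e^{\varepsilon-\min\{v,\Lambda\}}\qquad\text{for all }j.$$

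For $1\le i\le k$, obtain $F_i$ from $F_0$ by changing $f_i$ to the constant $e^{-\varepsilon}$. These are variants because $\min\{v,\Lambda\}/2\in[0,2\varepsilon]$. By (5.2),

$$m_{F_i}\le1+\eta\text{ off }I_i,\qquad m_{F_i}\le D+\eta\text{ on }I_i,\qquad m_{F_i}(t_i)\ge D.$$

Given $\pi$ and $\rho$, choose $i$ with $\mathbb E^{F_0}_\pi[N(I_i)]\le\mathbb E^{F_0}_\pi[N]/k$. Two applications of Lemma 5.4 give

$$\mathbb E^{F_i}_\pi[N(I_i)]\le\frac{\kappa^2}k\,\mathbb E^{F_i}_\pi[N].$$

By (5.1) and (5.3),

$$\mathbb E^{F_i}_\pi[N]\ge\frac{\mathbb E^{F_i}[W]}{1+\eta+\Lambda\kappa^2/k},\qquad\mathbb E^{F_i}_{\gamma(F_i)}[N]\le\frac{\mathbb E^{F_i}[W]}{D}+O(1).$$

Take $k$ large and $\eta$ small, and then $\rho_0$ close to $1$. □

*Remark 5.5.* The SOAP policies of [8] may also use rank $\infty$ with last-come first-served ties. This exchanges $<$ and $\le$ at that rank in Proposition 2.1 [13, Appendix A], which does not affect Lemma 5.4. So Theorems 5.1(b) and 5.2 cover such policies. We do not claim Theorem 5.1(a) for them.

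## 6 Future work

### 6.1 The exact constant at all loads

Over all loads and all finite-mean distributions, the best guarantee for randomized SOAP policies lies between

$$1+4\varepsilon\qquad\text{and}\qquad\min\{(1+2\varepsilon)e^{2\varepsilon},\ 4+4\varepsilon\}.$$

The gap is $O(\varepsilon^2)$ for small $\varepsilon$ and never exceeds $3$, but we have not closed it. We conjecture that the lower end is correct. A matching policy would need nonmonotone ranks, as Gittins does.

### 6.2 Unknown and age-dependent errors

Staggered Gittins takes $\varepsilon$ as an input. Theorem 5.1(b) shows that any gain in robustness costs something when the model is correct, but the full tradeoff is open. Errors that grow with age are also of interest, since this is how confidence bands for an empirical tail behave.

## A Deferred proofs

### A.1 Regularity of the pessimistic rank

*Proof of Lemma 4.3.* Suppose $x_n\to a$ and $r^+(x_n)\ge R$. If $\overline G(a)=0$, then $r^+(a)=\infty$. Otherwise, monotonicity and right-continuity give $\liminf\overline G(x_n)\ge\overline G(a)$. So $\limsup g_{x_n}(t)\le g_a(t)$ for each $t>a$. By the reverse Fatou lemma, (4.2) passes to the limit. This proves closedness.

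The function $a_r$ is clearly nondecreasing. Suppose $r_n\uparrow r$ and $a_{r_n}\uparrow a<\infty$. Closedness gives $r^+(a)\ge Dr_n$ for every $n$, so $a_r\le a$. This proves left-continuity.

Since $\varepsilon>0$, we have $g_0=1$ on some interval $[0,t_0]$ with $t_0>0$. Thus $r^+(0)\ge t_0$, and $a_r=0$ for small $r$.

Finally, if $\overline G(t)>0$, choose $t'>t$ with $e^{2\varepsilon}\overline G(t')\le\overline G(t)/2$. Then $r^+\le2t'$ on $[0,t]$, so $a_r>t$ for large $r$. □

The arguments for closedness and local boundedness also apply with $\varepsilon=0$, where $r^+=r_{\gamma(G)}$.

### A.2 The cost of a random threshold

*Proof of Lemma 4.6.* Drop the subscript $r$, and use $a,b,z,f,H$ from the proof of Lemma 4.4. If $\Delta=0$, then $\Gamma=0$. This covers the case $\overline F(a)=0$. For any real $t_0$,

$$M-M^*+t_0\Delta=\lambda\int_0^\infty(t-t_0)\overline F(t)\big(\mathbb P[\theta>t]-\mathbb 1\{t<z\}\big)\,dt.\tag{A.1}$$

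Suppose $\Delta<0$. Then $z<\infty$, and with $t_0=z$ the integrand in (A.1) is nonnegative. So $M\ge M^*$. Since also $B\ge B^*$, we get $\Gamma\le0$.

Now suppose $\Delta>0$, so that $B<B^*$ and $M^*>0$. If $M\le M^*$, then $\Gamma\le0$. We may therefore assume $M>M^*$, which forces $z=a+r\zeta$ with $0\le\zeta<\Lambda$. Since $B^*-B\ge\Delta B^2$,

$$\Gamma\le B\big[\Delta B(M-M^*)-(\Delta B)^2M^*\big]\le B\,\frac{(M-M^*)^2}{4M^*}.\tag{A.2}$$

Let $m=\int_0^\zeta vf(v)\,dv$. Then $M^*\ge r^2m$. Also $Q=\int_0^\Lambda vH(v)f(v)\,dv$.

Take $t_0=b$ in (A.1), and discard the nonpositive contribution from $t\ge z$. Using $H(v)\le e^{-\Lambda}+vH(v)$, we get

$$\frac{M-M^*}{r^2}\le\int_0^\zeta(\Lambda-v)Hf\,dv\le\Lambda e^{-\Lambda}\int_0^\zeta f\,dv+\int_0^\zeta v(\Lambda-v)Hf\,dv.\tag{A.3}$$

For the first term, monotonicity of $f$ gives

$$\Big(\int_0^\zeta f\Big)^2=2\int_0^\zeta f(v)\int_0^vf(s)\,ds\,dv\le2f(0)m.$$

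By (4.6), $H(v)f(v)\ge e^{-\Lambda}(1+v)f(v)\ge e^{-2\Lambda}f(0)$. Hence $Q\ge\frac12\Lambda^2e^{-2\Lambda}f(0)$, and the first term of (A.3) is at most $2\sqrt{mQ}$.

For the second term, $(\Lambda-v)^2H(v)\le4/e^2$. The Cauchy–Schwarz inequality bounds that term by

$$\sqrt m\,\Big(\int_0^\zeta v(\Lambda-v)^2H^2f\,dv\Big)^{1/2}\le\frac2e\sqrt{mQ}.$$

So $(M-M^*)^2\le4(1+1/e)^2r^2M^*Q$. By (A.2), $\Gamma\le(1+1/e)^2r^2BQ\le2r^2BQ$. □

### A.3 Heavy traffic with finite variance

Let $W_{\le t}$ be the remaining work of jobs whose original size is at most $t$. Since $\int_s^\infty s\,dt/t^2=1$, we have $N\ge\int_0^\infty W_{\le t}\,dt/t^2$. Comparing with a queue that receives only those jobs, every policy satisfies

$$\mathbb E[W_{\le t}]\ge\frac{\lambda\mathbb E[S^2;\,S\le t]/2}{1-\rho+\lambda\mathbb E[S;\,S>t]}.$$

Fix $\eta\in(0,1/2)$, and choose $t_0>0$ with $\mathbb E[S^2;\,S>t_0]\le\eta\mathbb E[S^2]$. Consider $t_0\le t\le\eta\lambda\mathbb E[S^2]/(1-\rho)$. The numerator is at least $\lambda\mathbb E[S^2]/4$, and the denominator is at most $2\eta\lambda\mathbb E[S^2]/t$. So $\mathbb E[W_{\le t}]\ge t/(8\eta)$ on this range. Integrating,

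$$\liminf_{\rho\to1}\frac{\mathbb E_{\gamma(F)}[N]}{\log\frac1{1-\rho}}\ge\frac1{8\eta}.$$

Since $\eta$ is arbitrary, the ratio tends to infinity. □
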